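# Learning Unstable Linear Systems under Bounded-Gain Probing Can Take a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown unstable system has to be probed before it can be stabilized, and feedback during probing can limit the blow-up. We determine how slow learning can become when the input is an adaptive feedback of bounded gain plus dither. Noise and dither are standard Gaussian, and the learner knows the policy. For well-conditioned systems of controllability index at most $k$, in suitable dimensions depending on $k$, the time to reach accuracy $\varepsilon$ under the worst such policy is a tower of $k$ exponentials with $\Theta(\varepsilon^{-2})$ on top. A tower lower bound also holds for finding a stabilizing gain whose norm is not exponentially large. The upper bound comes from confidence ellipsoids that need only a norm bound on the system. They are valid at all times under every dithered feedback, and consistent for controllable systems under bounded gains. In contrast, Bayesian credible ellipsoids shrink after a single exponential, and under a Gaussian prior the eXploration algorithm of Treven et al. terminates almost surely for all bounded gains.

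## 1 Introduction

Many algorithms for the online *linear quadratic regulator* start from a stabilizing controller. Treven et al. (2020) find one from a single trajectory. Their algorithm, eXploration, maintains a Bayesian credible ellipsoid and stops once a semidefinite program (SDP) stabilizes every system in it. For independent Gaussian inputs they bound the stopping time by the square of an $\mathcal H_\infty$ quantity, up to logarithms and system-dependent constants.

Their stopping rule accepts any input, and they recommend $u_t\sim\mathcal N(K_tx_t,\sigma_u^2I)$ with data-dependent gains $K_t$. They leave two questions open. Does the algorithm still terminate with such inputs? Can the prior be replaced by confidence sets that are valid at all times and consistent for unstable systems?

With bounded gains, full-rank noise and fresh dither at every step, one might expect positive answers at polynomial rates. We show that for controllable systems both answers are positive. However, no prior-free guarantee that covers all bounded gains can be bounded by a tower of fixed height.

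**Contributions.** Write $\exp^{(k)}$ for the $k$-fold exponential.

- For each $k$ we construct a policy with arbitrarily small gains under which every estimator needs $\exp^{(k)}(c\varepsilon^{-2})$ steps on well-conditioned systems of controllability index at most $k$. A variant gives this bound for finding a stabilizing gain of norm at most $e^{c/\varepsilon^2}$. The policy is adversarial and depends on $\varepsilon$. The dimension is doubly exponential in $k$ (Theorem 1).
- Given a norm bound, we construct anytime confidence ellipsoids that fit the SDP of Treven et al. Under bounded gains they attain the same tower height for estimation (Theorem 2).
- Under bounded gains the smallest Gram eigenvalue grows at least like $\log t$, and this order is sharp. Hence eXploration terminates almost surely under its Gaussian prior (Theorem 3).

### 1.1 Related Work

**System Identification.** The consistency condition of Lai and Wei (1982) and the self-normalized ellipsoids of Abbasi-Yadkori et al. (2011) require the smallest Gram eigenvalue to dominate the log-determinant. This can fail when the state explodes. Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019) analyze least squares for regular unstable systems without adaptive gains. Lu and Mo (2021) handle adaptive gains by correlating states with the dither and recovering Markov parameters one after another. They assume a stable or pre-stabilized system. Our upper bound combines their recursion with the recursive residuals of Brown et al. (1975). The martingale argument for Bayesian consistency goes back to Sternby (1977) and Kumar (1990).

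**Lower Bounds.** Tsiamis and Pappas (2021) show that identification with degenerate noise can take time exponential in the controllability index. Tsiamis et al. (2022) and Zeng et al. (2023) prove exponential sample bounds for stabilization, and Chen and Hazan (2021) prove an exponential cost bound. Those results concern hard systems and every admissible input. Ours concerns otherwise easy systems and the worst bounded gains. The closest results with this quantifier are in adaptive regression, where adaptivity can inflate the normalized squared error by a factor of order $d\log n$ (Khamaru et al., 2021; see also Lattimore, 2023). We know of no earlier non-elementary lower bound for linear system identification.

Our construction uses the feedback code of Schalkwijk and Kailath (1966). Pedram and Tanaka (2020) connect feedback coding to fast identification. We use it to prevent identification.

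## 2 Problem Statement and Background

Consider
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad u_t=K_tx_t+\eta_t,\qquad x_0=0,$$
where $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, and all $w_t,\eta_t$ are independent standard Gaussian vectors. Put $\theta=(A\ B)$, $z_t=(x_t;u_t)$ and $V_t=\sum_{i<t}z_iz_i^\top$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

A *policy* chooses $K_t$ as a measurable function of $(x_{0:t},u_{0:t-1})$. It is *$\kappa$-bounded* if always $\|K_t\|\le\kappa$. Any rule $u_t=\bar u_t+\eta_t$ with $|\bar u_t|\le\kappa|x_t|$ has this form, with $K_t=\bar u_tx_t^\top/|x_t|^2$ (and $K_t=0$ if $x_t=0$). The learner knows the policy and therefore sees the dither $\eta_t$.

For $k\le d_x$, $M\ge1$ and $\sigma\in(0,1]$, let $\mathcal C_k(M,\sigma)$ consist of the systems with $\|\theta\|\le M$ for which the $d_x$-th singular value of $(B\ AB\ \cdots\ A^{k-1}B)$ is at least $\sigma$. The bound of Treven et al. for $K_t=0$ is quadratic in
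$$\chi(\theta)=\inf_{K\text{ stabilizing}}(1+\|K\|)\,\|(zI-A-BK)^{-1}\|_{\mathcal H_\infty}\ \ge 1 .$$

Their SDP takes an ellipsoid
$$\Theta=\{\theta':(\theta'-\hat\theta)D(\theta'-\hat\theta)^\top\preceq I\},\qquad D\succ0 .$$
Every feasible point yields a gain that stabilizes all of $\Theta$. The SDP is feasible if some $K$ stabilizes $\hat\theta$ and $\|D^{-1/2}(I;K)(zI-\hat A-\hat BK)^{-1}\|_{\mathcal H_\infty}<1$ (Treven et al., 2020, Section 3). By the small-gain theorem, it is therefore feasible whenever
$$\|\hat\theta-\theta\|\le\varepsilon,\qquad D\succeq\varepsilon^{-2}I,\qquad \varepsilon\le 1/(3\chi(\theta)). \tag{1}$$
In eXploration, $\hat\theta$ is the posterior mean under independent $\mathcal N(0,1/\lambda)$ entries, and $D=(V_t+\lambda I)/c_\delta$ for a fixed chi-squared quantile $c_\delta$.

## 3 Hiding a System from the Learner

**Theorem 1.** *For every $k\ge1$ there are dimensions $d_x,d_u$ and constants $c,C>0$ such that the following holds for every $\kappa>0$, all sufficiently small $\varepsilon$, and all $T\le\exp^{(k)}(c\varepsilon^{-2})$.*

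*(i) Under some $\kappa$-bounded policy, every estimator based on $T$ steps has error at least $\varepsilon$ with probability at least $1/3$, for some $\theta\in\mathcal C_k(3,1/2)$.*

*(ii) Under some $\kappa$-bounded policy, every procedure based on $T$ steps fails to return a stabilizing gain of norm at most $e^{c/\varepsilon^2}$ with probability at least $1/3$, for some $\theta\in\mathcal C_{k+1}(3,\varepsilon/2)$ with $\chi(\theta)\le C\varepsilon^{-2}$.*

*In both parts, $A$ has the simple eigenvalue $2$ and all its other eigenvalues are zero.*

The hard systems are thus regular, with a single unstable mode. In part (ii), the quantity $\chi$ that governs probing with $K_t=0$ is only polynomial in $1/\varepsilon$.

**Proof Sketch:** The secret is the sign of a weight $\pm\varepsilon$ at the end of a delay line of length $k$. It stays hidden for about $\varepsilon^{-2}$ steps. By then the state is so large that a bounded gain can drive lines of length $k-1$ whose weights are only $\varepsilon_1=e^{-c/\varepsilon^2}$. These lines are shorter, so they can cancel the dither of the first line before it arrives. Their own dither betrays them only after about $\varepsilon_1^{-2}$ steps, and before that time lines of length $k-2$ take over. Each shortening adds one exponential.

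The obstacle is the process noise. It enters a line at its last step, too late for the next line to cancel it. We mask it with a hidden confounder. Some of the tiny weights are random, and the policy amplifies its own estimation error for them, as in the Schalkwijk–Kailath code. This injects fresh Gaussian vectors of a chosen covariance, which the learner cannot separate from the noise. We choose that covariance so that the innovations have the same law under both signs. Appendices A and B give the construction and the proof.

## 4 Anytime Confidence Ellipsoids

### 4.1 Recursive Residuals

Let $(\mathcal G_i)$ be a filtration and let the vectors $f_i$ be $\mathcal G_{i-1}$-measurable. Let $g_i\sim\mathcal N(0,I_q)$ be $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. Put
$$\Lambda_i=I+\sum_{l\le i}f_lf_l^\top,\qquad \omega_i=(1+f_i^\top\Lambda_{i-1}^{-1}f_i)^{-1/2},\qquad \Omega_N=\sum_{i\le N}\omega_i .$$
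For any sequence of vectors $y_i$, define $|y|_N^2=\sum_{i\le N}|y_i|^2$ and
$$\tilde y_i=\omega_i\Big(y_i-\sum_{l<i}y_lf_l^\top\Lambda_{i-1}^{-1}f_i\Big),\qquad \mathcal R_N(y)=\sum_{i\le N}\tilde y_ig_i^\top .$$
The map $\mathcal R_N$ is linear in $y$.

**Lemma 1.** *(a) $\|\mathcal R_N(y)\|_F\le|y|_N|g|_N$.*

*(b) $\Omega_N\ge N(\det\Lambda_N)^{-1/(2N)}$.*

*(c) Let $y_i=\Phi f_i+Gg_i+\zeta_i$, where $\Phi,G$ are deterministic and $\zeta_i$ is $\mathcal G_i$-measurable, centered Gaussian and independent of $(\mathcal G_{i-1},g_i)$. If $\|\Phi\|_F^2+\mathbb E|Gg_i+\zeta_i|^2\le\tau^2$ for all $i$, then*
$$\mathbb E\|\mathcal R_N(y)-\Omega_NG\|_F^2\le3q\tau^2N .$$

The proof is in Appendix C. By (b), exponential growth of $f_i$ costs only a constant factor in $\Omega_N$.

### 4.2 From Markov Parameters to Ellipsoids

Assume a known bound $\|\theta\|\le M$. Let $G_j=A^jB$ and $t_i=(i-1)(d_x+1)$. Take $f_i=(x_{t_i};K_{t_i}x_{t_i})$ and $g_i=\eta_{t_i}$. For $0\le j\le d_x$, the dynamics give
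$$y_i^j:=x_{t_i+j+1}-\sum_{l<j}G_lu_{t_i+j-l}=A^j\theta f_i+G_jg_i+\sum_{l=0}^jA^lw_{t_i+j+1-l}. \tag{2}$$
Set
$$\tau^2=d_x(d_x+3)M^{2d_x+2},\quad \beta_N=\tau(1+\log_2N)\sqrt{6d_u(d_x+1)N/\delta},\quad U_N^2=\sum_{i<t_{N+1}}|u_i|^2 .$$

At time $t$, let $N$ range over the powers of two with $t_{N+1}\le t$. Starting from $\bar\rho_{-1}=0$, compute for $j=0,\dots,d_x$
$$\rho_j=\min_N\frac{\beta_N+|g|_NU_N\bar\rho_{j-1}}{\Omega_N},\qquad \bar\rho_j=\bar\rho_{j-1}+\rho_j,\qquad \hat G_j=\frac{\mathcal R_N(\hat y^j)}{\Omega_N}.$$
Here $\hat G_j$ uses the minimizing $N$, and $\hat y^j$ is $y^j$ with each $G_l$ replaced by $\hat G_l$. For $1\le k\le d_x$ define
$$\hat Z_k=\begin{pmatrix}0&\hat G_0&\cdots&\hat G_{k-1}\\ I&0&\cdots&0\end{pmatrix},\qquad \hat\theta=(\hat G_0\ \cdots\ \hat G_k)\hat Z_k^\dagger,\qquad D=\frac{\hat Z_k\hat Z_k^\top}{(M+1)^2\bar\rho_k^2}.$$
Let $\Theta_t$, with matrix $D_t$, be the one among these ellipsoids with the largest $\lambda_{\min}(D)$. For $t\le d_x$ take $D_t=0$.

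**Theorem 2.** *(i) For every policy and every $\theta$ with $\|\theta\|\le M$, we have $\mathbb P(\theta\in\Theta_t\text{ for all }t)\ge1-\delta$.*

*(ii) Let the policy be $\kappa$-bounded and $\theta\in\mathcal C_k(M,\sigma)$. With probability at least $1-2\delta$, the event in (i) holds and $D_t\succeq\varepsilon^{-2}I$ for all $\varepsilon\in(0,1/2)$ and all*
$$t\ge\exp^{(k)}\!\Big(C(\sigma\varepsilon)^{-2}\log^2\frac1{\sigma\varepsilon}\Big).$$
*The constant $C$ depends only on $d_x,d_u,M,\kappa,\delta$.*

*(iii) If $k,\sigma,\kappa,\varepsilon$ are also given in advance, a variant reaches error at most $\varepsilon$ with probability at least $1-2\delta$ after $\exp^{(k)}(C(\sigma\varepsilon)^{-2})$ steps.*

**Proof Sketch:** The matrix $G_0=B$ is learned at the usual rate. To learn $G_j$ we subtract the effect of later inputs, which may be exponentially large. Errors in the earlier estimates allow this only on a logarithmically shorter initial segment of the data. After $k$ such reductions we have enough Markov parameters to recover $A$. Details are in Appendix C.

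By (1), eXploration with the sets $\Theta_t$ returns a stabilizing gain with probability at least $1-2\delta$ within the time in (ii), for $\varepsilon=1/(3\chi(\theta))$. No prior is needed. In the dimensions of Theorem 1, Theorems 1(i) and 2(iii) show that the worst-case time for estimation on $\mathcal C_k(3,1/2)$ is
$$\exp^{(k)}\big(\Theta(\varepsilon^{-2})\big).$$

## 5 eXploration with Bounded Gains

**Theorem 3.** *(i) Let $\|\theta\|\le M$ and let the policy be $\kappa$-bounded. With probability at least $1-\delta$, we have $\lambda_{\min}(V_t)\ge c\log t$ for all $t\ge t_0$. Here $c>0$ and $t_0$ depend only on $d_x,d_u,M,\kappa,\delta$.*

*(ii) There is a system such that, for every $\kappa>0$, suitable $\kappa$-bounded policies depending on $T$ give $\lambda_{\min}(V_T)=O(\log T)$ with probability tending to one.*

*(iii) Under its Gaussian prior, eXploration terminates almost surely for every $\kappa$-bounded policy.*

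**Proof Sketch:** Directions with a noticeable input component are excited by the dither. All other directions are excited by the process noise during the first $c\log t$ steps, while the inputs are still too small to cancel it. See Appendix D.

Part (iii) covers the probing heuristics of Treven et al. once their gains are clipped at any fixed level.

Theorems 1 and 3 also show that no tuning of the prior makes the credible ellipsoid a confidence set for all bounded gains. Fix any $\lambda$ and $c_\delta$, and take $k=2$. With probability $0.99$, the credible ellipsoid has radius below $\varepsilon$ at a time $e^{O(\varepsilon^{-2})}$. By Theorem 1(i), its coverage at that time is below $0.7$ for some $\kappa$-bounded policy and some regular system of norm at most $3$.

## 6 Discussion and Conclusions

Bounded gains and persistent dither suffice for prior-free learning of controllable systems, but in the worst case they guarantee only a tower of exponentials. A polynomial guarantee for feedback probing must therefore use further properties of the gains.

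Our lower bound uses a designed policy and does not show that certainty equivalence or the other heuristics of Treven et al. are slow. We do not know whether height $k$ can occur in dimension polynomial in $k$. For stabilization, our lower and upper bounds differ by one in height. We have not optimized the dependence on $\delta$, and we prove consistency of $\Theta_t$ only for controllable systems.

## A Construction of the Hard Instance

Fix $k\ge1$, $\kappa>0$ and $b\in\{0,1\}$, and put $H=(k+1)(k+2)/2\ge3$. In Appendices A and B, constants $C$ depend only on $k$, and $o(1)$ refers to $\varepsilon\to0$. For a constant $c_0=c_0(k)$ chosen later, set
$$T_0=\lfloor c_0\varepsilon^{-2}\rfloor,\qquad \varepsilon_j=2^{-T_{j-1}/(4H)},\qquad T_j=\lceil1/\varepsilon_j\rceil\qquad(1\le j\le k).$$

### A.1 Systems

The coordinates are the vertices of a tree directed towards a root state coordinate $o$. An edge of weight $a$ from $v'$ to $v$ adds $az_t(v')$ to $x_{t+1}(v)$. The root has its own input $e_o$, and $x_{t+1}(o)$ contains the terms $2x_t(o)+bu_t(e_o)$.

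A *wire* of length $\ell\ge0$ with *target* $v$ is a path $e\to e_1\to\dots\to e_\ell\to v$. Here $e$ is a new input coordinate, which also names the wire, and $e_1,\dots,e_\ell$ are new state coordinates. The last edge has weight $a_e$, and all others have weight $1$.

Let $S_j$ be the set of state coordinates of generations at most $j$, defined as follows.

- Generation $0$ consists of $o$, $e_o$ and one wire $e_*$ of length $k$ with target $o$.
- Generation $j\in\{1,\dots,k\}$ contains, for each $v\in S_{j-1}$ and sign $r\in\{+,-\}$, a wire $(j,v,r)$ and wires $(j,v,r,v',h)$ for all $v'\in S_{j-1}$ and $h\in\mathbb Z/H$. All of them have length $k-j$ and target $v$.

Each generation at most squares the number of coordinates, up to a factor polynomial in $k$. So the dimension is $2^{2^{O(k)}}$. Let $p(v)$ be the distance from $v$ to the root. Inputs have $p\le\sum_{j=0}^k(k-j+1)=H$, and states have $p\le H-1$.

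Let $\gamma=(\gamma_h)_{h\in\mathbb Z/H}$ consist of independent standard Gaussian vectors in $\mathbb R^{S_k}$, and write $\gamma_n=\gamma_{n\bmod H}$. For a sign $s$, the system $\theta^s(\gamma)$ has weights
$$a_{e_*}=s\varepsilon,\qquad a_{(j,v,s)}=\varepsilon_j,\qquad a_{(j,v,s,v',h)}=\varepsilon_j\gamma_h(v'),$$
and weight zero on all wires of sign $-s$. Let $\theta_0$ be the system with every $a_e=0$. Let $\theta_s$ be the system in which only $a_{e_*}=s\varepsilon$ is nonzero. In all these systems $A$ is triangular with diagonal $(2,0,\dots,0)$.

Define the observable innovations $\nu_{t+1}=x_{t+1}-\theta_0z_t$. For any process $f$ indexed by coordinates, define its *round* $n$ by
$$f_{[n]}(v)=f_{n-p(v)}(v).$$
Entries at negative times are zero, and $\nu_0=w_0=0$.

Let $J^s(\gamma)$ be the state-by-input matrix with entry $a_e$ at (target of $e$, $e$) and zeros elsewhere. Let $E(e,v)=1$ if $v$ is one of the state coordinates $e_1,\dots,e_\ell$ of wire $e$, and $E(e,v)=0$ otherwise. The rows of $E$ have disjoint supports, so $\|E\|\le\sqrt k$. The output of a wire is its input plus the innovations along it. With $u_t=\bar u_t+\eta_t$, the dynamics therefore read
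$$\nu_{[n]}=w_{[n]}+J^s(\gamma)\big(\bar u_{[n]}+\eta_{[n]}+E\nu_{[n]}\big). \tag{3}$$

### A.2 Policy

*Stage* $0$ consists of the rounds $n<T_0$. Stage $j\ge1$ consists of the rounds $T_{j-1}\le n<T_j$. Let $\Pi_j$ be the coordinate projection onto $S_{j-1}$.

For each sign $r$ the policy maintains vectors $m_n^r$ and matrices $W_n^r$, with $m_n^r=0$ and $W_n^r=I$ for $n<T_0+H$. In stage $0$ put $\hat J_n^r=0$, $F_n^r=0$ and $L_n^r=I$. For $n$ in stage $j\ge1$, do the following for each sign. We omit the superscript $r$.

1. Form $\hat J_n$ from $J^r(\gamma)$ by zeroing all wires of generations $\ge j$ and replacing $\gamma_{n'}$ by $m_{n'}$ for $n-H<n'\le n$. If the result has norm above $1/(10k)$, *reset* it to zero.
2. Put
$$L_n=I-\hat J_nE,\qquad \Sigma_n=L_n(I+2\Pi_j)L_n^\top,\qquad F_n=(\Sigma_n-I)^{1/2}.$$
3. Once round $n$ has been observed, put
$$W_{n+H}=\Sigma_n^{1/2}W_n,\qquad m_{n+H}=m_n+W_n^{-1}F_n\Sigma_n^{-1}L_n\nu_{[n]} .$$

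The matrix $\hat J_nE$ is supported on $S_{j-1}\times S_{j-1}$ and has norm at most $1/10$. Hence $\Sigma_n$ is block diagonal, lies between $2I$ and $4I$ on $S_{j-1}$, and is the identity elsewhere. It follows that $F_nW_n$ is supported on $S_{j-1}\times S_{j-1}$ and that $\|F_nW_n\|\le2^{1+n/H}$.

For $n$ in stage $j\ge1$, the *commands* are
$$\mu_{[n]}(j,v,r,v',n\bmod H)=\varepsilon_j^{-1}(F_n^rW_n^r)(v,v'),$$
$$\mu_{[n]}(j,v,r)=-\varepsilon_j^{-1}\big(F_n^rW_n^rm_n^r+\hat J_n^r\eta_{[n]}\big)(v).$$
All other commands are zero. The policy plays $\bar u_t=\mu_t$ if $|\mu_t|\le\kappa|x_t|$. Otherwise it *saturates* and plays $\bar u_t=0$.

This policy is $\kappa$-bounded and depends on neither $s$ nor $\gamma$. It is also causal. The command for wire $e$ in round $n$ is issued at time $n-p(e)\ge n-H$. The quantities $m_n,W_n,\hat J_n,F_n$ depend only on innovations of rounds at most $n-H$, which are known by then. The entry $(\hat J_n\eta_{[n]})(v)$ involves only longer wires with the same target, whose dither was played strictly earlier.

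Put $\xi_n=W_n^s(\gamma_n-m_n^s)$. Only wires of sign $s$ transmit their commands, so
$$J^s(\gamma)\mu_{[n]}=F_n^s\xi_n-\hat J_n^s\eta_{[n]} .$$
In the absence of saturation, (3) becomes
$$L_n^s\nu_{[n]}=F_n^s\xi_n+w_{[n]}+\Delta_n,\qquad \Delta_n=\big(J^s(\gamma)-\hat J_n^s\big)\big(\eta_{[n]}+E\nu_{[n]}\big). \tag{4}$$

## B Proof of Theorem 1

The trajectory is a function of $(\eta,\nu)$ that depends on neither $s$ nor $\gamma$. Let $P^s$ be the law of $(\gamma,\eta,\nu)$ under the system $\theta^s(\gamma)$ and our policy. Let $Q^s$ be the *ideal* law, in which $\gamma,\eta,w$ are independent standard Gaussians and
$$L_n^s\nu_{[n]}=F_n^s\xi_n+w_{[n]}\qquad(n<T_k).$$
Under $Q^s$ the dither is independent of $(\gamma,\nu)$. Let $\mathcal F_n$ be generated by the innovations of rounds before $n$.

**Lemma 2.** *Under $Q^s$ the vectors $\nu_{[n]}$ are independent. They equal $w_{[n]}$ in stage $0$ and have law $\mathcal N(0,I+2\Pi_j)$ in stage $j\ge1$. In particular, the law of $(\eta,\nu)$ does not depend on $s$. Moreover, each $\xi_n$ is standard Gaussian, and $\mathbb E\max_n|m_n^s|^2\le C$.*

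*Proof.* We show by induction on $n\ge T_0$ that $(\xi_n,\dots,\xi_{n+H-1})$ is standard Gaussian and independent of $\mathcal F_n$. For $n=T_0$ this vector is a rearrangement of $\gamma$, and stage $0$ does not involve $\gamma$.

For the inductive step, drop indices on $L,F,\Sigma$, which are $\mathcal F_n$-measurable. The matrices $F$ and $\Sigma=I+F^2$ commute, so the update gives
$$\Sigma^{-1/2}L\nu_{[n]}=\Sigma^{-1/2}(F\xi_n+w_{[n]}),\qquad \xi_{n+H}=\Sigma^{-1/2}(\xi_n-Fw_{[n]}).$$
This is an orthogonal transformation of $(\xi_n,w_{[n]})$. Given $\mathcal F_n$, the vector $(\Sigma^{-1/2}L\nu_{[n]},\xi_{n+1},\dots,\xi_{n+H})$ is therefore standard Gaussian. This closes the induction. It also shows that $\nu_{[n]}$ is conditionally centered Gaussian with covariance $L^{-1}\Sigma L^{-\top}=I+2\Pi_j$.

Finally, $\gamma_n=m_n^s+(W_n^s)^{-1}\xi_n$ gives $m_n^s=\mathbb E[\gamma_n\mid\mathcal F_n]$. Apply Doob's inequality in each residue class modulo $H$. ∎

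**Lemma 3.** *Let $P,Q$ be laws of $(\gamma,\eta_0,\nu_1,\dots,\eta_{T-1},\nu_T)$ with the same marginal for $\gamma$. Suppose that under both, given the preceding variables, $\eta_t$ is standard Gaussian and $\nu_t$ is Gaussian with identity covariance. Let $\psi_t$ be the difference of the two conditional means of $\nu_t$. Then, for every $\alpha>0$,*
$$\mathrm{TV}(P,Q)\le\alpha+Q\Big(\sum_t|\psi_t|^2>\alpha^2\Big).$$

*Proof.* Let $P'$ use the mean of $P$ at step $t$ if $\sum_{i\le t}|\psi_i|^2\le\alpha^2$, and the mean of $Q$ otherwise. Then $\mathrm{KL}(Q\|P')\le\alpha^2/2$, so $\mathrm{TV}(Q,P')\le\alpha/2$ by Pinsker's inequality. The densities of $P$ and $P'$ agree outside the event $\mathcal B=\{\sum_t|\psi_t|^2>\alpha^2\}$. Hence $\mathrm{TV}(P,P')\le P'(\mathcal B)\le Q(\mathcal B)+\alpha/2$. ∎

**Lemma 4.** *There is $c_1=c_1(k)>0$ with the following property. For small $\varepsilon$ there are priors $\pi^\pm$ on the systems $\theta^\pm(\gamma)$, supported within distance $e^{-c_1/\varepsilon^2}$ of $\theta_\pm$, under which the laws of the first $\exp^{(k)}(c_1\varepsilon^{-2})$ steps are within total variation $1/5$.*

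*Proof.* Take $T=T_k-H$, so that all variables up to time $T$ belong to rounds before $T_k$. Under $Q^s$, an entry of $\nu_{[n]}$ equals its noise plus a function of $\gamma$, of rounds at most $n-H$, and of deeper entries of round $n$. All these innovations occur strictly earlier in time. So Lemma 3 applies to $P^s$ and $Q^s$.

If the policy does not saturate before time $T$, then (4) shows that $\sum_t|\psi_t|^2\le\sum_{n<T_k}|\Delta_n|^2$. All probabilities in the next three steps are under $Q^s$.

*Step 1: saturation is unlikely.* By Lemma 2, $m_n^r$ has the same law under $Q^s$ as under $Q^r$. So $\mathbb E|m_n^r|\le C$ for both signs. In stage $j$ we have $\varepsilon_j^{-1}\le2^{n/(4H)}$. Together with $\|F_nW_n\|\le2^{1+n/H}$ and $H\ge3$, this gives $\mathbb E|\mu_t|\le C2^{t/2}$.

The root coordinate
$$x_t(o)=\sum_{i=1}^t2^{t-i}\big(\nu_i(o)+b\eta_{i-1}(e_o)\big)$$
is centered Gaussian with variance at least $4^{t-1}$. Comparing both $|\mu_t|/\kappa$ and $|x_t(o)|$ with $2^{3t/4}$, saturation at time $t$ has probability at most $C(1+\kappa^{-1})2^{-t/4}$. Commands vanish before time $T_0-H$, so the total probability is $o(1)$.

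*Step 2: resets are unlikely.* Before any reset is applied,
$$\|\hat J_n^s\|\le\varepsilon+C\varepsilon_1\big(1+\max_{n'}|m_{n'}^s|\big).$$
By Lemma 2, the probability that a reset ever occurs for sign $s$ is $o(1)$. It therefore suffices to bound $\Delta_n$ with $\hat J_n^s$ replaced by its value before resetting.

*Step 3: the remainder is small.* In stage $0$, the wire $e_*$ contributes $\varepsilon$ times a sum of at most $k+1$ independent standard Gaussians. All other weights are at most $\varepsilon_1(1+|\gamma|)$. Thus
$$\sum_{n<T_0}\mathbb E|\Delta_n|^2\le T_0\big(2(k+1)\varepsilon^2+C\varepsilon_1^2\big)\le2(k+1)c_0+o(1).$$

Now let $n$ be in stage $j\ge1$. Wires of generations $\ge j$ have weights at most $\varepsilon_j(1+|\gamma|)$. Deterministic weights of earlier generations are represented exactly in $\hat J_n^s$. Any remaining entries require $j\ge2$ and are bounded by
$$|\Pi_{j-1}(\gamma_{n'}-m_{n'}^s)|\le\|\Pi_{j-1}(W_{n'}^s)^{-1}\|\,|\xi_{n'}|,\qquad n-H<n'\le n .$$

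The matrix $(W_{n'}^s)^{-1}$ is a product of contractions $\Sigma^{-1/2}$, with the earliest on the left. The factors from stages at most $j-1$ commute with $\Pi_{j-1}$. Those from stage $j-1$ have norm at most $2^{-1/2}$ on its range. For small $\varepsilon$, their number is at least
$$(T_{j-1}-T_{j-2})/H-2\ge T_{j-1}/(2H).$$
Hence $\|\Pi_{j-1}(W_{n'}^s)^{-1}\|\le\varepsilon_j$.

By Cauchy–Schwarz and Gaussian fourth moments, $\mathbb E|\Delta_n|^2\le C\varepsilon_j^2$. Stage $j$ therefore contributes at most $CT_j\varepsilon_j^2\le2C\varepsilon_j=o(1)$.

*Step 4: conclusion.* Take $\alpha=1/40$ and choose $c_0$ by $2(k+1)c_0=\alpha^2/40$. Markov's inequality and Lemma 3 give $\mathrm{TV}(P^s,Q^s)\le1/20+o(1)$. By Lemma 2, the trajectory laws under $P^+$ and $P^-$ are then within $1/10+o(1)$.

Let $\pi^s$ be the law of $\theta^s(\gamma)$ conditioned on $|\gamma|\le\varepsilon_1^{-1/2}$. The conditioning changes each trajectory law by $o(1)$ and ensures
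$$\|\theta^s(\gamma)-\theta_s\|\le C\varepsilon_1^{1/2}=C2^{-T_0/(8H)} .$$
Finally, let $a=(\ln2)/(8H)$. Then $T_j\ge e^{2aT_{j-1}}$, so $aT_j\ge e^{aT_{j-1}}$ for small $\varepsilon$. Therefore $T\ge aT_k\ge\exp^{(k)}(aT_0)$. Any $c_1<ac_0$ works. ∎

By Lemma 4, every test of the sign, randomized or not, errs with average probability at least $2/5$.

**Proof of Theorem 1(i).** Take $b=1$ and use $2\varepsilon$ in place of $\varepsilon$. The rows of $\theta_0$ have disjoint supports, so $\|\theta_0\|=\sqrt5$. Its $k$-step controllability matrix contains every standard basis vector as a column. For small $\varepsilon$, both supports thus lie in $\mathcal C_k(3,1/2)$. They are more than $2\varepsilon$ apart, so an estimate with error below $\varepsilon$ determines the sign. Hence every estimator fails with probability at least $1/3$ on some system in the supports. ∎

**Proof of Theorem 1(ii).** Take $b=0$, and let $\Gamma$ be diagonal with entry $s\varepsilon$ at the root and $1$ elsewhere. The $(k+1)$-step controllability matrix of $\theta_s$ contains the columns of $\Gamma$. So both supports lie in $\mathcal C_{k+1}(3,\varepsilon/2)$.

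In the coordinates $\Gamma^{-1}x$, the system $\theta_s$ is controllable and independent of $s$ and $\varepsilon$. Fix a stabilizing gain $\tilde K$ for it. Then $K=\tilde K\Gamma^{-1}$ stabilizes $\theta_s$, and both $\|K\|$ and the $\mathcal H_\infty$ norm of the closed-loop resolvent are at most $C/\varepsilon$. A perturbation of size $e^{-c_1/\varepsilon^2}$ preserves stability and at most doubles the latter norm. Thus $\chi\le C\varepsilon^{-2}$ on both supports.

Now let $K$ be any gain with $\|K\|\le e^{c/\varepsilon^2}$, where $c<c_1/d_x$. Put $\varphi(\theta)=\det(2I-A-BK)$. If $K$ stabilizes $\theta$, then $\varphi(\theta)\ge1$, because the closed-loop matrix is real and has its eigenvalues in the unit disk.

For $\theta_+$ and $\theta_-$, the root rows of $2I-A-BK$ are opposite and all other rows agree. So $\varphi(\theta_+)+\varphi(\theta_-)=0$. On the support of $\pi^s$, for small $\varepsilon$,
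$$|\varphi(\theta)-\varphi(\theta_s)|\le C(1+\|K\|)^{d_x}e^{-c_1/\varepsilon^2}<1 .$$
Hence $K$ cannot stabilize a system from each support. A successful output therefore determines the sign, and the claim follows. ∎

## C Proof of Theorem 2

**Proof of Lemma 1.** Adding the $i$-th observation raises the optimal ridge loss by exactly $|\tilde y_i|^2$. Hence
$$|\tilde y|_N^2=\min_\Psi\Big\{\|\Psi\|_F^2+\sum_{i\le N}|y_i-\Psi f_i|^2\Big\}.$$
Taking $\Psi=0$ and applying Cauchy–Schwarz gives (a). The identity $\prod_{i\le N}\omega_i^{-2}=\det\Lambda_N$ and the AM–GM inequality give (b).

For (c), taking $\Psi=\Phi$ gives $\mathbb E|\tilde y|_N^2\le\tau^2N$. Given $\mathcal G_{i-1}$, the pair $(\tilde y_i,g_i)$ is Gaussian and $\tilde y_ig_i^\top$ has mean $\omega_iG$. Gaussian variables, centered or not, satisfy $\mathbb E[X^2Y^2]\le3\,\mathbb EX^2\,\mathbb EY^2$. So the martingale differences $\tilde y_ig_i^\top-\omega_iG$ have mean squared Frobenius norm at most $3q\,\mathbb E|\tilde y_i|^2$. Sum over $i$. ∎

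**Part (i).** Let $\mathcal G_i$ be generated by the noises up to $w_{t_{i+1}}$ and the dithers up to $\eta_{t_{i+1}-1}$. By (2), Lemma 1(c) applies to each $y^j$ with the stated $\tau$. Markov's inequality and a union bound show that, with probability at least $1-\delta\pi^2/12$,
$$\|\mathcal R_N(y^j)-\Omega_NG_j\|\le\beta_N\qquad\text{for all }j\le d_x\text{ and all powers of two }N .$$

Work on this event, and suppose that $\|\hat G_l-G_l\|\le\rho_l$ for $l<j$. Then $|\hat y^j-y^j|_N\le U_N\bar\rho_{j-1}$, so Lemma 1(a) gives $\|\hat G_j-G_j\|\le\rho_j$. By induction this holds for all $j$, at all times.

Let $\hat Y_k=(\hat G_0\ \cdots\ \hat G_k)$, and let $Y_k,Z_k$ be the versions of $\hat Y_k,\hat Z_k$ built from the true $G_l$. Since $\theta Z_k=Y_k$,
$$\|(\theta-\hat\theta)\hat Z_k\|=\|(\theta\hat Z_k-\hat Y_k)\hat Z_k^\dagger\hat Z_k\|\le(M+1)\bar\rho_k .$$
So $\theta$ lies in every candidate ellipsoid.

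**Part (ii).** From here on, constants depend on $d_x,d_u,M,\kappa,\delta$. For a $\kappa$-bounded policy, $\mathbb E|z_t|^2\le C^{t+1}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$|z_t|+|\eta_t|\le e^{C(t+1)}\qquad\text{for all }t . \tag{5}$$
On this event $\det\Lambda_N\le e^{CN}$, so $\Omega_N\ge cN$ by Lemma 1(b). Also $|g|_NU_N\le e^{CN}$. For every available $N$ we get
$$\bar\rho_j\le\phi(N)+e^{C_1N}\bar\rho_{j-1},\qquad \phi(N)=C_1\log(2N)/\sqrt N .$$

Let $N_k$ be the least power of two with $2\phi(N_k)\le\sigma\varepsilon/(2M+2)$. Then $N_k\le C(\sigma\varepsilon)^{-2}\log^2(1/(\sigma\varepsilon))$. Going downwards, let $N_{j-1}\ge N_j$ be the least power of two with
$$2\phi(N_{j-1})e^{C_1N_j}\le\phi(N_j).$$
Then $N_{j-1}\le e^{CN_j}$. For a large enough constant $a\ge d_x+1$, this gives $aN_{j-1}\le e^{aN_j}$. Hence $(d_x+1)N_0\le\exp^{(k)}(aN_k)$.

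For $t\ge(d_x+1)N_0$ all the $N_j$ are available, and induction gives $\bar\rho_j\le2\phi(N_j)$. The least singular value of $Z_k$ is at least $\sigma$, and $\|\hat Z_k-Z_k\|\le\bar\rho_k\le\sigma/2$. Therefore
$$\lambda_{\min}(D_t)\ge\frac{(\sigma/2)^2}{(M+1)^2\bar\rho_k^2}\ge\varepsilon^{-2}.$$

**Part (iii).** At level $j$ use only the single deterministic length $N_j$. The union bound then has $k+1$ terms, so the factor $1+\log_2N$ can be removed from $\beta_N$. Repeat the proof of (ii) with $\phi(N)=C_1/\sqrt N$. ∎

## D Proof of Theorem 3

**Part (i).** Apply Lemma 1 twice, with $\Phi=I$, $\zeta_i=0$ and the natural filtrations:

1. $y_i=z_{i-1}$, $f_i=(x_{i-1};K_{i-1}x_{i-1})$, $g_i=\eta_{i-1}$ and $G=(0;I)$.
2. $y_i=x_i$, $f_i=\theta z_{i-1}$, $g_i=w_i$ and $G=I$.

By the strong law of large numbers, $\sup_N|g|_N^2/N$ is almost surely finite, and its law depends only on the dimension. After adjusting constants, with probability at least $1-\delta$ the bound (5) holds and, in both cases and for all powers of two $N$,
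$$\|\mathcal R_N(y)-\Omega_NG\|\le C\sqrt N\log(2N),\qquad \Omega_N\ge cN,\qquad |g|_N\le C\sqrt N .$$
Since $v^\top\mathcal R_N(y)=\mathcal R_N(v^\top y)$, Lemma 1(a) gives, simultaneously for all $|v|\le1$,
$$|v^\top y|_N\ge c\sqrt N\,|G^\top v|-C\log(2N). \tag{6}$$

Let $v=(v_x;v_u)$ be a unit vector and let $t$ be large. If $|v_u|\ge t^{-1/4}$, use (6) in the first case with $N\in(t/2,t]$. This gives $v^\top V_tv\ge c\sqrt t$.

Otherwise $|v_x|\ge1/2$. By (5), there is a power of two $N$ of order $\log t$ with $\sum_{i\le N}|u_i|^2\le\sqrt t$. The second case of (6) gives
$$(v^\top V_tv)^{1/2}\ge|v_x^\top x|_N-1\ge\tfrac c2\sqrt N-C\log(2N)-1 .$$
For large $t$ this is at least a constant times $\sqrt{\log t}$.

**Part (ii).** Take $A=\operatorname{diag}(2,0)$ and $B=(I_2\ 0)\in\mathbb R^{2\times3}$. Play $\bar u_t=(0,0,\sqrt T\,x_t(2))$ when its norm is at most $\kappa|x_t|$, and $\bar u_t=0$ otherwise.

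For $t\ge1$, the two state coordinates are independent centered Gaussians. The first has variance at least $4^{t-1}$ and the second has variance $2$. So the command is refused at time $t$ with probability $O(\sqrt T2^{-t}/\kappa)$. With probability tending to one, it is played at all times $t\ge\log_2T$.

Choose $v$ with $v^\top z_t=x_t(2)-u_t(3)/\sqrt T$, so that $|v|\ge1$. Whenever the command is played, $v^\top z_t=-\eta_t(3)/\sqrt T$. Hence, with probability tending to one,
$$\lambda_{\min}(V_T)\le2\sum_{t<\log_2T}x_t(2)^2+\frac2T\sum_{t<T}\eta_t(3)^2=O(\log T).$$

**Part (iii).** By (i), $\lambda_{\min}(V_t)\to\infty$ almost surely for every $\theta$, and hence also under the prior. The posterior mean $\hat\theta_t$ is a martingale bounded in $L^2$. By bounded convergence,
$$\mathbb E\|\hat\theta_t-\theta\|_F^2=d_x\,\mathbb E\operatorname{Tr}(V_t+\lambda I)^{-1}\to0 .$$
Thus $\hat\theta_t\to\theta$ almost surely. A system drawn from the prior is almost surely controllable, so $\chi(\theta)<\infty$. Condition (1) therefore holds eventually, and the algorithm stops. ∎
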